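# A Short Proof of a Sharp Width Bound for Interval Newton Methods with Non-Smooth Functions

Claude

*Autonomous unpublished manuscript*

## 0 Introduction

An interval Newton method replaces a box $\boldsymbol X$ by an image $\boldsymbol N$ that contains every root of $F$ in $\boldsymbol X$. It needs only a Lipschitz or slope matrix $\boldsymbol A$, so it applies to non-smooth functions built from $|\cdot|$ and $\max$. Kearfott's convergence theory for such functions [4] is organized around the bound

$$\|\mathrm w(\boldsymbol N)\|\le C\,\|\mathrm w(\boldsymbol A)\|\,\|\boldsymbol A\|\,\frac{\|\mathrm w(\boldsymbol X)\|}{2},\tag{1}$$

where $\mathrm w$ denotes width [4, Theorem 3]. The box is assumed to contain a root, and the step is taken from its midpoint. The midpoint matrix $\check A$ is invertible, with $r=\frac12\|\check A^{-1}\|\,\|\mathrm w(\boldsymbol A)\|<1$, and the linear solver overestimates the width norm by at most a factor $L$.

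With the constant printed in [4], inequality (1) is false, because a factor is lost in the derivation. It is proved here with the constant that this derivation actually gives. In fact, under the same hypotheses, we obtain the stronger bound

$$\|\mathrm w(\boldsymbol N)\|\le q\,\|\mathrm w(\boldsymbol X)\|,\qquad q=L\,\frac{r(1+r)}{1-r}.\tag{2}$$

No bound in terms of the same quantities, valid in all dimensions, is smaller. The correction therefore gives up nothing that could have been kept.

The proof in [4] chains three estimates. A sensitivity theorem from [2] compares each solution of the linearized system with the solution of the midpoint system. That solution is then bounded by the residual, and the residual by $\|\boldsymbol A\|\,\|\mathrm w(\boldsymbol X)\|/2$. The shortest version of this route known to us uses the direct proof of the sensitivity theorem in [3, Theorem 7.2], and it still has all three stages. Here two arbitrary solutions are compared with each other, so the right-hand side cancels. The resulting inequality, applied twice, proves (2). No sensitivity theorem, midpoint solution or residual estimate is needed, and only $\check A$ is inverted.

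The ingredients are classical. Splitting $A$ as $\check A-(\check A-A)$ underlies the Oettli–Prager inequality [7] and Krawczyk's operator [5], and inequality (6) below is a two-point, normwise relative of the easy half of [7]. That a root yields a solution of the linearized system is the basic inclusion property of interval Newton methods [6]. For earlier convergence results in the differentiable case, see [1].

The hypotheses are listed in §1. The example in §2 refutes the printed constant and attains the corrected one. The proof is in §3.1, and its consequences follow in §3.2 and §3.3. Two side cases from [4], on which the proof does not depend, are treated in §4.

## 1 The Interval Newton Step

### 1.1 Required Properties

Vectors carry the maximum norm and matrices the row-sum norm. For an $n\times n$ interval matrix $\boldsymbol A$ with midpoint $\check A$,

$$\|\boldsymbol A\|=\max_{A\in\boldsymbol A}\|A\|=\max_i\sum_j\Big(|\check a_{ij}|+\tfrac12\mathrm w(\boldsymbol a_{ij})\Big).$$

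The width of a set is that of its interval hull, so its width norm is its diameter.

Let $\boldsymbol X\subset\mathbb R^n$ be a box, $\check X\in\boldsymbol X$, and $F:\boldsymbol X\to\mathbb R^n$. The following properties are required throughout.

- For each $X\in\boldsymbol X$ there is an $A\in\boldsymbol A$ with $F(X)-F(\check X)=A(X-\check X)$. Both Lipschitz matrices and slope enclosures have this *slope property*.

- The matrix $\check A$ is invertible, and with $\beta=\|\check A^{-1}\|$ we have $r=\beta\|\mathrm w(\boldsymbol A)\|/2<1$. In [4] this hypothesis enters through Theorem 1 and formula (14).

- The Newton image is $\boldsymbol N=\check X+\boldsymbol V$, where $\boldsymbol V$ is a box containing
$$\Sigma=\{U\mid AU=-F(\check X)\text{ for some }A\in\boldsymbol A\}.$$

Two further assumptions correspond to those of [4].

**Assumption 1** *There is a constant $L\ge1$, fixed for the method, such that $\|\mathrm w(\boldsymbol V)\|\le L\|\mathrm w(\Sigma)\|$.*

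**Assumption 2** *The box $\boldsymbol X$ contains a root $X^*$ of $F$, and $\check X$ is the midpoint of $\boldsymbol X$.*

The condition $\|\mathrm w(\boldsymbol V)-\mathrm w(\Sigma)\|\le K\|\mathrm w(\Sigma)\|$ of [4] gives Assumption 1 with $L=1+K$.

### 1.2 The Constant

We set

$$C=\frac{L\beta^2}{1-r},\qquad c=\frac{C\,\|\mathrm w(\boldsymbol A)\|\,\|\boldsymbol A\|}{2}=L\,\frac{r\,\beta\|\boldsymbol A\|}{1-r},\tag{3}$$

so that (1) reads $\|\mathrm w(\boldsymbol N)\|\le c\|\mathrm w(\boldsymbol X)\|$. Formula (16) of [4] has instead

$$C_0=\frac{K\beta}{2(1-r)}.\tag{4}$$

A factor $2\beta$ is dropped between Theorem 1 and formula (15) of that paper, and $K$ is then used in place of $1+K$. Restoring both turns $C_0$ into $C$.

## 2 Example – A Piecewise Linear System

Fix $0<r<1$ and $t>0$, and take

$$F(X)=t\begin{pmatrix}x_1+r|x_1|\\ x_2+r|x_1|\end{pmatrix},\qquad 
\boldsymbol A=t\begin{pmatrix}[1-r,1+r]&0\\ [-r,r]&1\end{pmatrix},\qquad \boldsymbol X=[0,2]^2.$$

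All difference quotients of $|\cdot|$ lie in $[-1,1]$, so $\boldsymbol A$ has the slope property. We have $X^*=0$, $\check X=(1,1)$, $\beta=1/t$, $\|\mathrm w(\boldsymbol A)\|=2tr$ and $\|\boldsymbol A\|=t(1+r)$. In particular, $r$ has the meaning given in §1.1. The points of $\Sigma$ are

$$(1+r)\Big(-\frac1a,\ \frac ba-1\Big),\qquad |a-1|\le r,\quad |b|\le r,$$

and hence

$$\mathrm w(\Sigma)=\Big(\frac{2r}{1-r},\ \frac{2r(1+r)}{1-r}\Big).$$

First let $\boldsymbol V$ be the hull of $\Sigma$, which is admissible for every $K\ge0$. The left side of (1) is then $2r(1+r)/(1-r)$. With $C_0$ in place of $C$, the right side is $Kt\,r(1+r)/(1-r)$. Thus the printed bound fails whenever $Kt<2$.

Next stretch this hull about its midpoint by the factor $L$. Assumption 1 holds, $c=q$, and both (1) and (2) are equalities.

## 3 Convergence Theory

### 3.1 The Width Bound

Let $U_1,U_2\in\Sigma$, with corresponding matrices $A_1,A_2\in\boldsymbol A$. Since $A_1U_1=A_2U_2$,

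$$\check A(U_1-U_2)=(\check A-A_1)U_1-(\check A-A_2)U_2.\tag{5}$$

Multiplying by $\check A^{-1}$ and using $\|\check A-A_k\|\le\|\mathrm w(\boldsymbol A)\|/2$ gives

$$\|U_1-U_2\|\le r\big(\|U_1\|+\|U_2\|\big).\tag{6}$$

Under Assumption 2, the slope property at $X^*$ says that $D=X^*-\check X$ lies in $\Sigma$. For any $U\in\Sigma$, (6) therefore gives $\|U\|-\|D\|\le r(\|U\|+\|D\|)$, that is,

$$\|U\|\le\frac{1+r}{1-r}\,\|D\|.$$

Substituting this for both terms on the right of (6) shows that $\Sigma$ has diameter at most $2r(1+r)\|D\|/(1-r)$. Since $\mathrm w(\boldsymbol N)=\mathrm w(\boldsymbol V)$ and $\|D\|\le\|\mathrm w(\boldsymbol X)\|/2$, we have proved

**Theorem 1** *Under the requirements of §1.1, including $r<1$, and Assumptions 1 and 2,*

$$\|\mathrm w(\boldsymbol N)\|\le 2q\,\|X^*-\check X\|\le q\,\|\mathrm w(\boldsymbol X)\|,\qquad q=L\,\frac{r(1+r)}{1-r}.$$

To weaken this to the form (1), choose a row $i$ in which $\|\mathrm w(\boldsymbol A)\|$ is attained. Then

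$$1+r=(\check A\check A^{-1})_{ii}+r\le\beta\sum_j\Big(|\check a_{ij}|+\tfrac12\mathrm w(\boldsymbol a_{ij})\Big)\le\beta\|\boldsymbol A\|.\tag{7}$$

Comparison with (3) gives

**Corollary 2** (Theorem 3 of [4], with the constant corrected) *Under the hypotheses of Theorem 1, $q\le c$. Hence (1) holds with $C$ as in (3).*

**Remark 1** Among bounds valid in all dimensions that depend only on $L$, $\beta$, $\|\mathrm w(\boldsymbol A)\|$, $\|\boldsymbol A\|$ and $\|\mathrm w(\boldsymbol X)\|$, the bound (2) is the smallest at every admissible value of these quantities. This is clear if $r=0$ or $\mathrm w(\boldsymbol X)=0$. Otherwise, write $\alpha$ and $h$ for the prescribed values of $\|\boldsymbol A\|$ and $\|\mathrm w(\boldsymbol X)\|$. In §2 take $t=1/\beta$, append the equation $\alpha x_3=0$, and use the box $[0,h]^3$. By (7), $\alpha\ge t(1+r)$, so all the prescribed values are reproduced. The third coordinate is constant on $\Sigma$, and the first two are scaled by $h/2$. Thus (2) is again an equality.

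### 3.2 Inclusion and Smooth Problems

If $\check X\in\boldsymbol N$, then every point of $\boldsymbol N$ is within $\|\mathrm w(\boldsymbol N)\|$ of $\check X$. Together with Theorem 1 and Corollary 2, this gives

**Corollary 3** *Make the hypotheses of Theorem 1.*

1. *If $q\le1$, then $\|\mathrm w(\boldsymbol N)\|\le\|\mathrm w(\boldsymbol X)\|$.*
2. *If $\check X\in\boldsymbol N$ and $2q\|\mathrm w(\boldsymbol X)\|<\min_i\mathrm w(\boldsymbol x_i)$, then $\boldsymbol N\subset\operatorname{int}\boldsymbol X$.*
3. *If $\|\mathrm w(\boldsymbol A)\|\le K_{F'}\|\mathrm w(\boldsymbol X)\|$, then $\|\mathrm w(\boldsymbol N)\|\le\frac12CK_{F'}\|\boldsymbol A\|\,\|\mathrm w(\boldsymbol X)\|^2$.*

Since $q\le c$, these statements contain Corollary 4 and Theorem 5 of [4], with the constant (3).

### 3.3 Iteration for Non-Smooth Problems

Consider the iteration

$$\boldsymbol X^{(k+1)}=\boldsymbol X^{(k)}\cap\boldsymbol N^{(k)}.\tag{8}$$

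The matrix $\boldsymbol A$, and with it $q$, may change from step to step. Because $D\in\Sigma$, we have $X^*\in\boldsymbol N$, so a root in the initial box is never lost. Applying Theorem 1 repeatedly gives

**Theorem 4** *Suppose that the hypotheses of Theorem 1 hold at every step of (8), with $q\le\bar q$.*

1. *If $\bar q<1$, then the widths tend to zero linearly: $\|\mathrm w(\boldsymbol X^{(k)})\|\le\bar q^{\,k}\|\mathrm w(\boldsymbol X^{(0)})\|$.*
2. *At any step where $\|X^*-\check X\|\le\nu\|\mathrm w(\boldsymbol X)\|^2$,*
$$\|\mathrm w(\boldsymbol N)\|\le2q\nu\|\mathrm w(\boldsymbol X)\|^2\le C\|\mathrm w(\boldsymbol A)\|\,\|\boldsymbol A\|\,\nu\,\|\mathrm w(\boldsymbol X)\|^2.$$
*If this condition holds at every step with the same $\nu$, and $2\bar q\nu\|\mathrm w(\boldsymbol X^{(0)})\|<1$, then the widths tend to zero quadratically. Here $\bar q$ may exceed $1$.*

These are the corrected forms of Theorems 6 and 7 of [4], except for the limiting case $c=1$, which is treated next.

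## 4 The Residual Bound and the Limiting Case

Lemma 2 of [4] bounds the width by the residual without assuming a root. It can also be read off from (5), which in this case reduces to the classical sensitivity argument [3]. Put $Z=-\check A^{-1}F(\check X)\in\Sigma$, and take $U_2=Z$ and $A_2=\check A$. Then

$$\|U-Z\|\le r\|U\|\qquad\text{for all }U\in\Sigma.\tag{9}$$

Hence $\|U\|\le\|Z\|/(1-r)$, and (6) gives

**Lemma 5** *Under the requirements of §1.1 and Assumption 1, whether or not Assumption 2 holds,*

$$\|\mathrm w(\boldsymbol N)\|\le\frac{2Lr}{1-r}\,\|Z\|\le C\,\|\mathrm w(\boldsymbol A)\|\,\|F(\check X)\|.$$

Theorem 6 of [4] assumes $\|\mathrm w(\boldsymbol A)\|\le2/(CM'_F)$. The symbol $M'_F$ is not defined there, and we read it as an upper bound for $\|\boldsymbol A\|$. The assumption then gives only $q\le c\le1$, so convergence needs a further argument.

Suppose that the hypotheses of Theorem 1 hold at every step of (8), with $q\le1$. Let $s\in(0,1)$ solve $Ls(1+s)=1-s$, and put

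$$\theta=\frac{1+2s/3}{1+s},\qquad\text{so that}\qquad 1-\frac s3\le\theta<1.$$

At every step $r\le s$, so Lemma 5 gives $\|\mathrm w(\boldsymbol N)\|\le2\|Z\|/(1+s)$.

Consider $n$ consecutive steps, starting from a box of width norm $2\rho>0$. In each of them $\|D\|\le\rho$ and $\|\mathrm w(\boldsymbol V)\|\le2\rho$. If $\|Z\|\le(1+2s/3)\rho$ in one of these steps, that step reduces the width norm to at most $2\theta\rho$.

Otherwise, each step has an index $i$ with $|z_i|>(1+2s/3)\rho$. By (9) with $U=D$, the $i$-th component of the box has width

$$\mathrm w(\boldsymbol x_i)\ge2|d_i|\ge2(|z_i|-s\rho)>2(1-s/3)\rho$$

before the step. The interval $\boldsymbol v_i$ contains $z_i$ and has width at most $2\rho$, while $\boldsymbol x_i-\check x_i\subseteq[-\rho,\rho]$. After the step, that component therefore has width at most

$$3\rho-|z_i|<2(1-s/3)\rho.$$

Since widths never increase, no index occurs twice. After the $n$ steps, all components thus have width below $2(1-s/3)\rho\le2\theta\rho$. This proves

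**Theorem 6** *If the hypotheses of Theorem 1 hold at every step of (8), with $q\le1$, then*

$$\|\mathrm w(\boldsymbol X^{(k+n)})\|\le\theta\,\|\mathrm w(\boldsymbol X^{(k)})\|\qquad\text{for all }k,$$

*where $\theta<1$ depends only on $L$.*
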